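# An optimal quantum algorithm for identifying unitary oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unitary identification problem we may query an unknown $N\times N$ unitary from a known set of size $M$, and must determine it to within $\varepsilon$ in operator norm. Kothari found the query complexity when the oracles encode Boolean strings. We find it for arbitrary unitaries, given controlled access to the oracle, its inverse and their complex conjugates. For $\log^2N\le\log M\le N/\mathrm{polylog}\,N$ it is

$$\Theta\left(\frac1\varepsilon\sqrt{\frac{N\log M\,\log\log M}{\log(N/\log M)}}\right).$$

For constant $\varepsilon$, this exceeds Kothari's bound by a factor of $\sqrt{\log\log M}$. The factor comes from noncommutativity: for commuting oracles we show that Kothari's bound, divided by $\varepsilon$, is tight for all $N<M\le 2^N$.

## 1 Introduction

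Most of quantum query complexity concerns oracles that hide a classical string. Many algorithms are handed a more general black box, such as a reflection about an unknown state or the evolution under an unknown Hamiltonian. We ask how many queries it takes to recognize such a black box in a list of candidates.

Let $\{O_x:x\in\mathcal C\}$ be a known family of $N\times N$ unitaries. Given queries to an unknown $O_x$, we must output, with probability at least $2/3$, some $y\in\mathcal C$ with $\|O_x-O_y\|<\varepsilon$. If the candidates are pairwise at distance at least $\varepsilon$, this means finding $x$.

A query is a controlled application of $O_x$, $O_x^\dagger$, $\overline{O_x}$ or $O_x^T$. All four are available when the oracle is given as a circuit; see [TWZ25] for this model. For real or symmetric oracles it is the usual model with forward and inverse queries. Let $Q(M,N,\varepsilon)$ be the largest query complexity of a family of size at most $M$.

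For example, the oracles $O_x=\mathrm{diag}((-1)^{x_i})$ with $x\in\mathcal C\subseteq\{0,1\}^N$ give the oracle identification problem of Ambainis et al. [AIK+04, AIK+07]. Kothari determined its worst-case complexity.

**Theorem 1** ([Kot14]). *For $N<M\le2^N$, identifying one of $M$ Boolean oracles has worst-case query complexity $\Theta\big(\sqrt{N\log M/(\log(N/\log M)+1)}\big)$.*

Recent work on the Boolean problem compares the quantum and classical complexities of individual families [AGM26]. For general unitaries, tomography takes $\Theta(N^2/\varepsilon)$ queries [HKOT23]. Zhao et al. [ZLK+24] learn small circuits by selecting from a net of size $M$, using $\tilde O(N\log M/\varepsilon)$ forward queries. He et al. [HLS+26] approach finite families through classical shadows, and Amsel et al. [AAC+25] study a classical analogue with matrix-vector queries. We know of no earlier bound for general unitaries that is tight up to a constant factor in both $N$ and $M$. Our main result gives one.

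**Theorem 2.** *If $\log^2N\le\log M\le N/(\log N)^{2000}$ and $0<\varepsilon\le1/64$, then*

$$Q(M,N,\varepsilon)=\Theta\left(\frac1\varepsilon\sqrt{\frac{N\log M\,\log\log M}{\log(N/\log M)}}\right).$$

We have not optimized the exponent 2000. The lower bound, proved in Appendix A, extends to $M=2^N$. There it gives $\Omega(N\sqrt{\log N/\log\log N})$ queries for constant $\varepsilon$, more than any Boolean family needs. Commuting oracles, in contrast, are no harder than Boolean ones.

**Theorem 3.** *For $N<M\le2^N$ and $0<\varepsilon\le1$, the worst-case query complexity over commuting families is $\Theta\big(\varepsilon^{-1}\sqrt{N\log M/(\log(N/\log M)+1)}\big)$. Conjugate queries are not needed.*

Theorem 3 contains the upper bound of Theorem 1 throughout its range. Theorem 2 does not cover the two ends of that range, and its upper bound uses conjugate queries for general complex oracles.

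Kothari's algorithm searches for disagreements with a majority string and never revisits a position it has learned. A general unitary has no such positions. Our algorithm has two other ingredients.

The first is a way to discard dimensions. Noisy power iteration produces a Gaussian vector that is stretched in the directions where our estimate of the oracle is wrong. Because there are only $M$ candidates, one such vector reveals a small subspace that contains most of these directions. We prove this by optimal transport, adapting an argument of Cordero-Erausquin [CE02]. Section 2 gives the resulting procedure.

The second is a bound on the quantum cost of power iteration, in the adversary framework of [LMR+11, Bel15, BY23]. A step that reveals $I$ units of Holevo information costs about $\sqrt{NI/\log(N/\log M)}$. The total information is at most $\log M$, and only $O(\log\log M)$ steps matter, so Cauchy–Schwarz gives Theorem 2. We prove this in Section 3. Section 4 treats commuting oracles, and Section 5 lists open questions.

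## 2 Unitary identification algorithm

This section describes a classical random procedure and proves that it works. Section 3 converts it into a bound on quantum queries.

Logarithms are base 2, entropies are in nats, and $m=\log M$. The letter $C$ denotes absolute constants, $\mathbf 1$ is the identity matrix, and $N$ is assumed large. For the upper bounds we replace $O_x$ by the real orthogonal matrix

$$\begin{pmatrix}\mathrm{Re}\,O_x&-\mathrm{Im}\,O_x\\ \mathrm{Im}\,O_x&\mathrm{Re}\,O_x\end{pmatrix}.$$

A fixed change of basis turns this into $O_x\oplus\overline{O_x}$. So distances are unchanged, and a query to it costs two queries.

### 2.1 Learning a subspace from one sample

The next lemma has no dependence on the dimension. It is proved in Appendix B.

**Lemma 1.** *Let $x\in\mathcal C$ be random, let $\Sigma_x\succeq0$, and let $Y\sim\mathcal N(0,\mathbf 1+\Sigma_x)$ given $x$. Put $n=\mathbb E\,\mathrm{tr}\,\Sigma_x$ and $w=m+\frac12\mathbb E\ln\det(\mathbf 1+\Sigma_x)$. Let $\Pi$ be the spectral projector of $\mathbb E[\Sigma_x\mid Y]$ on $(1,\infty)$. Then*

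$$\mathbb E\,\mathrm{rank}\,\Pi+\mathbb E\,\mathrm{tr}\big((\mathbf 1-\Pi)\Sigma_x\big)\le6\sqrt{nw}.$$

### 2.2 Basic round

We work in a dimension $D$ for which

$$m\ge\log^2N,\qquad D\le4N,\qquad\rho:=D/m\ge(\log N)^{1000}.\tag{1}$$

Put $K=\min\{\rho^{1/200},m\}$. Then $K\ge(\log m)^4\log\rho$.

Suppose $x$ is random and $\Delta_x$ are real $D\times D$ matrices with

$$\|\Delta_x\|\le1,\qquad\mathbb E\|\Delta_x\|_F^2\le mK.\tag{2}$$

We think of $\Delta_x$ as the error of a rough estimate of the oracle. The goal is a projector $P$ of small corank for which $P\Delta_x$ is small. We start with $P=\mathbf 1$ and write $W_x=P\Delta_x\Delta_x^TP$. The range of $P$ will only shrink, so the eigenvalues of $W_x$ never increase.

Let $g_1(u)=256u$. Fix a smooth convex nondecreasing function $g_2$ that vanishes on $[0,1/128]$ and has $g_2(1/64)=2e$. A *gain* is either $g_1$ or $g_2/\theta$ with $1\le\theta\le e$. All gains satisfy $g(u)\le\kappa u$ on $[0,1]$, for a constant $\kappa$.

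> **Algorithm 1.** Round$(g,t)$
> 1. Let $A_x=g(W_x)$ and draw $q_0\sim\mathcal N(0,\mathbf 1)$.
> 2. In *step* $j=1,\dots,t$, put $\phi_j=A_xq_{j-1}$ and draw $q_j\sim\mathcal N(\phi_j,\mathbf 1)$.
> 3. Let $\Pi$ be the projector of Lemma 1 for $Y=q_t$, where $x$ has its posterior distribution given the earlier rounds. Set $P\gets P-\Pi$.

Define $F_t(u)=u^2+u^4+\dots+u^{2t}$. Given $x$ and the earlier rounds, $q_j$ is centered Gaussian with covariance $\mathbf 1+F_j(A_x)$. In particular $\mathbb E|\phi_j|^2=\mathbb E\,\mathrm{tr}F_j(A_x)$. Since $F_t(A_x)$ is supported on the range of $P$, the matrix $P-\Pi$ is a projector.

**Lemma 2.** *Let $t=O(\log m)$. If $\mathbb E\,\mathrm{tr}F_t(g(W_x))\le mK^6$ before the round, then it is at most $mK^5$ afterwards. The expected rank of $P$ drops by at most $mK^5$.*

*Proof.* Since $1+F_t(u)\le(1+u^2)^t$, the quantity $w$ of Lemma 1 has expectation at most $m+t\kappa^2mK\le mK^2$. By Cauchy–Schwarz, the bound of Lemma 1 averages to at most $6mK^4\le mK^5$.

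The function $f=F_t\circ g$ is convex and $f(0)=0$. Jensen's inequality, applied in an eigenbasis of $P'W_xP'$, gives $\mathrm{tr}f(P'W_xP')\le\mathrm{tr}(P'f(W_x))$ for $P'=P-\Pi$. ∎

### 2.3 Final algorithm

Let $\ell=\lfloor\ln K/\ln(1+\kappa^2)\rfloor$. For every gain, $u\in[0,1]$ and $t\ge1$,

$$F_\ell(g(u))\le Ku,\qquad F_{t+\ell}(g(u))\le KF_t(g(u)).\tag{3}$$

Lemma 2 therefore lets us lengthen each round by $\ell$ steps. Doing this with a fixed gain would give too many expensive steps. We lower the gain slowly, so that the early steps of each round carry almost no signal.

Let $R_1$ be a constant with $4^{R_1\ell}\ge K^6$. Put $R=\lceil4(\log m)/\ell\rceil$ and $\theta_i=e^{\sqrt{i/R}}$.

> **Algorithm 2.** Final algorithm
> 1. For $i=1,\dots,R_1$, run Round$(g_1,i\ell)$.
> 2. For $i=1,\dots,R$, run Round$(g_2/\theta_i,i\ell)$.

**Lemma 3.** *Algorithm 2 has the following properties.*

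*(a) Every round satisfies $\mathbb E\,\mathrm{tr}F_t(A_x)\le mK^6$.*

*(b) With probability at least $3/4$, it ends with $\mathrm{corank}\,P\le\sqrt{Dm}$ and $\|W_x\|\le1/64$.*

*(c) It has $O(\log^2m)$ steps. Outside a fixed set of $O(\log m)$ heavy steps, $\mathbb E|\phi_j|^2\le Cm(\log m)/K$.*

*Proof.* Since $K\le m$, we have $R\ell=O(\log m)$. Part (a) follows by induction from (2), (3) and Lemma 2, because $\theta_i$ increases.

After the last round, $\mathbb E\,\mathrm{tr}(g_2(W_x)/e)^{2R\ell}\le mK^5\le m^6$. Hence $\|W_x\|>1/64$ with probability at most $m^64^{-R\ell}\le1/8$. The expected corank is at most $(R+R_1)mK^5\le\sqrt{Dm}/8$. Markov's inequality gives (b).

For (c), put $b_i=\lceil C_1\sqrt{R/i}\rceil$, where $C_1$ is a large constant. Call a step heavy if it belongs to line 1, or is among the last $2b_i\ell$ steps of round $i$ of line 2. Since $\sum_ib_i=O(R)$, there are $O(\log m)$ heavy steps.

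After line 1, the expected number of eigenvalues of $W_x$ above $1/128$ is at most $mK^54^{-R_1\ell}\le m/K$. Thus $\mathbb E\,\mathrm{rank}A_x\le m/K$ throughout line 2.

Suppose step $j$ of round $i$ is not heavy. Then $i'=i-b_i\ge i/2$ and $j\le t':=i'\ell$. Moreover

$$2t'\ln(\theta_i/\theta_{i'})\ge i\ell\cdot\frac{b_i}{2\sqrt{iR}}\ge\frac{C_1\ell}2\ge6\ln K.$$

The conclusion of round $i'$ now gives $\mathbb E\,\mathrm{tr}A_x^{2t'}\le K^{-6}\cdot mK^5$. Finally, $\mathrm{tr}F_j(A_x)\le t'(\mathrm{rank}A_x+\mathrm{tr}A_x^{2t'})$, which has expectation at most $2t'm/K$. ∎

## 3 Query cost of power iteration

### 3.1 The adversary bound

Let $\Gamma$ be a real symmetric matrix indexed by $\mathcal C$, and let $\Gamma_S$ be its principal submatrix on a nonempty set $S$. For matrices $B_x$, write $[\Gamma,B]$ for the commutator of $\Gamma\otimes\mathbf 1$ with $\bigoplus_xB_x$. For any vectors $u_{x\alpha},v_{y\beta}$ in a Hilbert space,

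$$\Big|\sum_{x,y}\Gamma_{xy}\sum_{\alpha,\beta}(B_x-B_y)_{\alpha\beta}\langle u_{x\alpha},v_{y\beta}\rangle\Big|\le\|[\Gamma,B]\|\,\|u\|\,\|v\|,\tag{4}$$

where $\|u\|^2=\sum\|u_{x\alpha}\|^2$.

The norm $\|[\Gamma,B]\|$ is unchanged if we transpose the $B_x$ or subtract a fixed matrix from them. It does not increase if we restrict to a subset of $\mathcal C$ or multiply by fixed projectors. For real symmetric $B_x$, Duhamel's formula gives $\|[\Gamma,e^{itB}]\|\le|t|\,\|[\Gamma,B]\|$. By Fourier inversion, smooth functions $\omega$ satisfy

$$\|[\Gamma,\omega(B)]\|\le C\|\widehat{\omega'}\|_1\|[\Gamma,B]\|.\tag{5}$$

We use the following form of the adversary bound for unitary oracles [Bel15, BY23]. Appendix B includes a proof. The diameter of a set is the largest operator-norm distance between its matrices.

**Proposition 1.** *Let the $O_x$ be real orthogonal and let $b\ge1$. Suppose $\lambda_{\max}(\Gamma)\le b$ for every $\Gamma$ such that $\|[\Gamma,O]\|\le1$ and $\Gamma_S\preceq0$ on all sets $S$ of diameter less than $\varepsilon$. Then the family can be identified with $O(b)$ queries.*

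So it suffices to find a set of small diameter on which $\lambda_{\max}$ has not dropped much.

### 3.2 Losses

A *configuration* is a family of vectors $\Psi_x$ in a real Hilbert space $\mathsf E$, the *memory*, with $\sum_x\|\Psi_x\|^2=1$. It gives $x$ the distribution $p_x=\|\Psi_x\|^2$. Its *value* is $\sum_{x,y}\Gamma_{xy}\langle\Psi_x,\Psi_y\rangle$. If $p$ is supported on $S$, the value is at most $\lambda_{\max}(\Gamma_S)$.

The *loss* of an operation is the expected decrease in value. Measuring part of the memory and renormalizing has loss zero, and replaces $p$ by the posterior.

A *test* with angles $\vartheta_x\in[0,\pi/2]$ attaches the qubit $\cos\vartheta_x|\mathrm{accept}\rangle+\sin\vartheta_x|\mathrm{reject}\rangle$ to $\Psi_x$ and measures it.

**Lemma 4.** *(a) A test has loss at most $\sqrt2\,\|[\Gamma,\vartheta]\|\Pr[\vartheta_x\ne0]^{1/2}$.*

*(b) Let $B_x$ be real $D\times D$ matrices with $\|[\Gamma,B]\|\le1$, and let $\lambda>0$. Suppose a unit vector $\psi$ maximizes $\psi^T\Gamma\psi-\lambda H(p)$, where $p_x=\psi_x^2$, among unit vectors with the same support. Then $\mathbb E\|B_x-\mathbb EB\|_F^2\le D/\lambda^2$.*

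*Proof.* (a) With $z_x=e^{i\vartheta_x}-1$, we have $1-\cos(\vartheta_x-\vartheta_y)=\frac12(z_x-z_y)(\bar z_x-\bar z_y)$. Split the second factor, apply (4) to each term, and use $|z_x|\le\sqrt2$.

(b) Let $h_x$ be an entry of $B_x-\mathbb EB$. Average the objective over the two unit vectors $\psi_x\sqrt{1\pm\delta h_x}$. The terms of order $\delta^2$ give

$$4\lambda\,\mathbb Eh_x^2\le\sum_{x,y}\Gamma_{xy}\psi_x\psi_y(h_x-h_y)^2=2\sum_{x,y}\Gamma_{xy}\psi_x\psi_yh_x(h_x-h_y).$$

Sum over all entries and apply (4). The total variance $V$ then satisfies $4\lambda V\le2\sqrt{DV}$. ∎

### 3.3 Cost of one step

We now perform a round coherently. Let $\chi_\phi\in L^2(\mathbb R^D)$ be the square root of the density of $\mathcal N(\phi,\mathbf 1)$. Then $\langle\chi_\phi,\chi_{\phi'}\rangle=e^{-|\phi-\phi'|^2/8}$.

First attach a register $\mathsf Q_0$ in the state $\chi_0$. Step $j$ attaches two registers, $\mathsf Q_j$ and a *record* $\mathsf R_j$. Each is in the state $\chi_{\phi_j}$, where $\phi_j=A_xq_{j-1}$ and $q_{j-1}$ is the position of $\mathsf Q_{j-1}$.

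Only at the end of the round do we measure $q_0,\dots,q_t$. They have the distribution prescribed by Algorithm 1. The records stay in the memory.

Let $I_j=I(x;\mathsf R_j\mid\mathsf E\,\mathsf R_1\cdots\mathsf R_{j-1})$ be the quantum conditional mutual information. By the chain rule and data processing, a round decreases the expected value of $H(x\mid\text{memory})$ by at least $\sum_jI_j$. This conditional entropy lies in $[0,m]$. Summing over all steps of all rounds,

$$\sum\mathbb E\,I_j\le m.\tag{6}$$

**Theorem 4.** *Let $A_x\succeq0$ be real with $\|[\Gamma,A]\|\le1$, and let $n=\mathbb E[\mathrm{tr}A_x+\mathrm{tr}F_t(A_x)]$. Step $j$ has loss at most $\sqrt{(D+n)\mathbb E|\phi_j|^2}$. For every $0<s\le1/2$, its loss is also at most*

$$C\sqrt{(D+n)\Big(\frac{I_j}{\ln(1/s)}+s^{1/4}n\Big)}+\frac{Cn}s.$$

The proof splits $\phi_j$ into a part that an operator on the memory can reproduce and a remainder. The first part is cheap, and the remainder is charged to $I_j$. The charging is a quantum counterpart of the I-MMSE formula [GSV05]. It combines a de Bruijn identity, as in [KS14], with a variational formula of Pusz–Woronowicz type [PW75].

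*Proof.* Write $\phi=\phi_j$ and $q=q_{j-1}$. Interpolate by putting both new registers in the state $\chi_{\sqrt\eta\phi}$, for $0\le\eta\le1$. Let $\Psi_x$ denote the resulting vectors.

*Splitting the loss.* The new registers contribute the factor $e^{-\eta|(A_x-A_y)q|^2/4}$ to the integral defining $\langle\Psi_x,\Psi_y\rangle$. Differentiating, and using the symmetry between $x$ and $y$,

$$-\frac{d}{d\eta}\,\mathrm{value}=\frac12\sum_{x,y}\Gamma_{xy}\sum_{\alpha,\beta}(A_x-A_y)_{\alpha\beta}\langle\phi_\alpha\Psi_x,q_\beta\Psi_y\rangle.\tag{7}$$

Since $\|q\Psi\|^2\le D+n$, the first bound follows from (4).

Let $a_\beta=q_\beta/2+\partial/\partial q_\beta$, so that $q_\beta=a_\beta+a_\beta^*$. Let $r_j$ be the position of $\mathsf R_j$, and put $\phi_0=0$. Direct differentiation gives

$$a\Psi_x=\tfrac12\Big(\phi_{j-1}+\sqrt\eta\,A_x(q_j+r_j-2\sqrt\eta\,\phi)\Big)\Psi_x.$$

Hence $\|a\Psi\|^2=\frac14\mathbb E|\phi_{j-1}|^2+\frac\eta2\mathbb E\|A_x\|_F^2\le n$.

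Any bounded operators $T_\alpha$ on $\mathsf E\,\mathsf R_1\cdots\mathsf R_j$ commute with $a_\beta$. Therefore

$$\langle\phi_\alpha\Psi_x,q_\beta\Psi_y\rangle=\langle(\phi_\alpha-T_\alpha)\Psi_x,q_\beta\Psi_y\rangle+\langle T_\alpha\Psi_x,a_\beta\Psi_y\rangle+\langle a_\beta\Psi_x,T_\alpha^*\Psi_y\rangle.$$

The matrices $A_x$ are symmetric, so (4) applies to all three terms. For $\xi>0$ define

$$\mathcal E_\xi(\eta)=\inf_T\Big\{\|(\phi-T)\Psi\|^2+\xi\|(\phi-T^*)\Psi\|^2\Big\}.$$

This is nondecreasing in $\xi$, and $T=0$ shows that it is at most $2n$ for $\xi\le1$. A near minimizer for $\xi=s^2$ has $\|T\Psi\|+\|T^*\Psi\|\le C\sqrt n/s$. Integrating (7),

$$\mathrm{loss}\le\sqrt{(D+n)\int_0^1\mathcal E_{s^2}\,d\eta}+\frac{Cn}s.\tag{8}$$

*An entropy formula.* Given $z=(x,q_0,\dots,q_{j-1})$, the registers $\mathsf E\,\mathsf R_1\cdots\mathsf R_j$ hold a unit vector $e_z$. Define $Vf=\mathbb E[f(z)e_z]$ for square-integrable $f$. These registers have state $VV^*$. Its entropy $S(\eta)$ is finite, since the old memory vectors span a finite-dimensional space and the records have finite mean energy.

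Let $\sigma_\mu$ be the eigenvalues of $G=V^*V$. Let $\phi^\alpha_{\mu\nu}$ be the entries of multiplication by $\phi_\alpha$ in an eigenbasis. Terms with $\sigma_\mu=\sigma_\nu=0$ are omitted below.

We have $\|(\phi-T)\Psi\|^2=\sum_\alpha\|V\phi_\alpha-T_\alpha V\|_F^2$, and likewise for $T^*$. In the singular bases of $V$, the infimum separates into one problem for each entry $c$ of each $T_\alpha$:

$$\min_c\ (\sqrt{\sigma_\mu}\,\phi^\alpha_{\mu\nu}-\sqrt{\sigma_\nu}\,c)^2+\xi(\sqrt{\sigma_\nu}\,\phi^\alpha_{\mu\nu}-\sqrt{\sigma_\mu}\,c)^2.$$

Finite-rank operators approach the sum of these minima, so

$$\mathcal E_\xi=\sum_{\alpha,\mu,\nu}(\phi^\alpha_{\mu\nu})^2\,\frac{\xi(\sigma_\mu-\sigma_\nu)^2}{\sigma_\nu+\xi\sigma_\mu}.\tag{9}$$

The kernel of $G$ is $\langle e_z,e_{z'}\rangle$. Thus $dG/d\eta=-\frac18\sum_\alpha[\phi_\alpha,[\phi_\alpha,G]]$, in trace norm because $\phi$ has finite moments. For $f_\tau(u)=-\int_0^u\ln(v+\tau)\,dv$ with $\tau>0$, it follows that

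$$\frac d{d\eta}\mathrm{tr}f_\tau(G)=\frac18\sum_{\alpha,\mu,\nu}(\phi^\alpha_{\mu\nu})^2(\sigma_\mu-\sigma_\nu)\ln\frac{\sigma_\mu+\tau}{\sigma_\nu+\tau}.$$

Integrate over $\eta$ and let $\tau\downarrow0$. Then $\mathrm{tr}f_\tau(G)$ increases to $1+S(\eta)$, and the summands on the right are nonnegative and increase. We also have

$$(u-v)\ln\frac uv=\int_0^\infty\frac{(u-v)^2\,d\xi}{(v+\xi u)(1+\xi)}.$$

Together with (9), this gives

$$S(1)-S(0)=\frac18\int_0^1\!\int_0^\infty\frac{\mathcal E_\xi(\eta)}{\xi(1+\xi)}\,d\xi\,d\eta.\tag{10}$$

*Conditioning on $x$.* Let $\mathcal E^x_\xi$ be the same infimum with $x$ fixed. Then $\mathcal E_\xi\ge\mathbb E\,\mathcal E^x_\xi$, because $T$ may now depend on $x$. Formula (10) also holds with $x$ fixed, and $I_j$ is the left side of (10) minus the average of its conditional versions. Keeping only $\xi\in[s^2,s]$ in the difference,

$$\int_0^1\mathcal E_{s^2}\,d\eta\le\frac{16I_j}{\ln(1/s)}+\int_0^1\mathbb E\,\mathcal E^x_s\,d\eta.\tag{11}$$

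To bound the last term, let $\Pi_x$ be the spectral projector of $A_x$ on $(\sqrt s,\infty)$. Then

$$\mathrm{rank}\,\Pi_x\le\mathrm{tr}A_x/\sqrt s,\qquad\mathbb E\big[|(\mathbf 1-\Pi_x)\phi|^2\,\big|\,x\big]\le2\sqrt s\,\mathrm{tr}A_x.$$

Take $T=2\eta^{-1/2}\Pi_x(r_j/2+\partial/\partial r_j)$, or rather its finite-rank truncations on $\mathsf R_j$. It satisfies $Te_z=(\Pi_x\phi)e_z$. Also, $(T^*-\Pi_x\phi)e_z$ is orthogonal to $e_z$ and has squared norm $4\,\mathrm{rank}\,\Pi_x/\eta$. Therefore $\mathbb E\,\mathcal E^x_s\le8\sqrt s\,n/\eta$.

Use this bound for $\eta\ge s^{1/4}$, and the bound $2n$ for smaller $\eta$. The last term of (11) is then at most $10s^{1/4}n$. Substituting into (8) finishes the proof. ∎

### 3.4 Algorithm analysis

**Lemma 5.** *Assume (1). Let $B_x$ be real $D\times D$ matrices of diameter at most 1. There are a set $S$ and a projector $P$ of corank at most $\sqrt{Dm}$ such that $\|P(B_x-B_y)\|\le1/2$ for all $x,y\in S$, and*

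$$\lambda_{\max}(\Gamma)-\lambda_{\max}(\Gamma_S)\le C\|[\Gamma,B]\|\sqrt{Dm\log m/\log\rho}.$$

*Proof.* By homogeneity assume $\|[\Gamma,B]\|\le1$. Write $b=\sqrt{Dm\log m/\log\rho}$.

Start from a global maximizer $\psi$ of the objective in Lemma 4(b), with $\lambda=\sqrt{D/(mK)}$. Its value is at least $\lambda_{\max}(\Gamma)-\lambda m\ge\lambda_{\max}(\Gamma)-b$. The matrices $\Delta_x=B_x-\mathbb EB$ satisfy (2).

Run Algorithm 2 coherently. We have $\|[\Gamma,W]\|\le2$, so (5) gives $\|[\Gamma,A]\|\le C$ in every round; here we cut off the gains outside $[0,1]$. The bounds in Theorem 4 are concave, so we may average them over the earlier rounds. By Lemma 3(a), $\mathbb En\le CmK^6\le D$.

By Lemma 3(c), the steps that are not heavy lose at most $C\log^2m\sqrt{Dm(\log m)/K}\le Cb$ in total. For the heavy steps take $s=\rho^{-1/4}$. By (6) and Cauchy–Schwarz, they lose at most

$$Cb+C(\log m)\sqrt{Dm}\,\big(K^3\rho^{-1/32}+K^6\rho^{-1/4}\big)\le Cb.$$

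It remains to check the result. Let $Z_x=\omega(W_x)$, where $\omega$ is smooth, vanishes on $[0,1/64]$ and equals 1 on $[1/16,1]$. Put $\zeta_x=(1+\|Z_x\|_F^2)^{-1}$. Then

$$\zeta_y-\zeta_x=\zeta_x\zeta_y\,\mathrm{tr}\big(Z_x(Z_x-Z_y)+(Z_x-Z_y)Z_y\big).$$

Since $\zeta_x\|Z_x\|_F\le1/2$, (4) and (5) give $\|[\Gamma,\zeta]\|\le C\sqrt D$. Apply a test whose angle is a smooth function of $\zeta_x$, equal to 0 at $\zeta_x=1$ and to $\pi/2$ for $\zeta_x\le1/2$. Its loss is at most $C\sqrt D\le Cb$.

The test always accepts if $\|W_x\|\le1/64$, and acceptance implies $\|P\Delta_x\|\le1/4$. By Lemma 3(b), with probability at least $3/4$ the final configuration is supported on a set $S$ that has a projector as required. Let $\mu$ be the largest $\lambda_{\max}(\Gamma_S)$ over such sets. Then $\lambda_{\max}(\Gamma)-Cb\le\frac34\mu+\frac14\lambda_{\max}(\Gamma)$. ∎

*Proof of the upper bound in Theorem 2.* Let $\rho_0=N/m$ and $b_0=\sqrt{Nm\log m/\log\rho_0}$. The *cost* of passing to a subset is the resulting drop in $\lambda_{\max}$.

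Consider real $d\times d$ matrices $B_x$, with $d\le2N$, diameter at most 1 and $\|[\Gamma,B]\|\le1$. Let $u=\lceil\sqrt{Nm}/d\rceil$. The matrices $B_x\otimes\mathbf 1_u$ have dimension $D=du$, which satisfies (1) with $\rho\ge\sqrt{\rho_0}$.

Fix $\delta\in[1/(8\log N),1/8]$ and apply Lemma 5 to these matrices $k=\lceil\log(2/\delta)\rceil$ times. After each application, multiply them on the left by $2P$. Intersecting the ranges of the projectors gives a projector $P$ with

$$\mathrm{corank}\,P\le kD\rho_0^{-1/4},\qquad\|P((B_x-B_y)\otimes\mathbf 1_u)\|\le\delta/2$$

on the remaining set. The cost is at most $C\delta^{-1}\sqrt{D/N}\,b_0$.

Let $\tilde P$ be the partial trace of $P$ over the second factor, divided by $u$. Then $(B_x-B_y)^T\tilde P(B_x-B_y)\preceq\delta^2/4$. Let $P'$ be the spectral projector of $\tilde P$ on $[1/2,1]$. It has corank at most $2kd\rho_0^{-1/4}\le d\rho_0^{-1/5}$, and $\|P'(B_x-B_y)\|\le\delta$.

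Repeat this for the transposes to obtain $P''$. Up to an error of $2\delta$, each difference $B_x-B_y$ now equals $(\mathbf 1-P')(B_x-B_y)(\mathbf 1-P'')$. We recurse on the compressions $(\mathbf 1-P')B_x(\mathbf 1-P'')$, regarded as square matrices of dimension at most $d\rho_0^{-1/5}$.

The dimension reaches zero within $\log N$ levels. Use $\delta=1/8$ at the first level and $\delta=1/(8\log N)$ afterwards. The final set has diameter at most $1/2$. After the first level $D\le CN\rho_0^{-1/5}$, so the total cost is at most

$$Cb_0\big(1+\rho_0^{-1/10}\log^2N\big)\le Cb_0.$$

Now let $\Gamma$ be as in Proposition 1. By scaling, reducing the diameter of the oracles from $2^{-i}$ to $2^{-i-1}$ costs at most $C2^ib_0$. Hence we reach diameter less than $\varepsilon$ at cost $Cb_0/\varepsilon$. On that set $\Gamma_S\preceq0$, so $\lambda_{\max}(\Gamma)\le Cb_0/\varepsilon$. ∎

Together with Appendix A, this proves Theorem 2.

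## 4 Application to commuting oracles

*Proof of Theorem 3.* Change basis so that all $O_x$ are diagonal. Then $\overline{O_x}=O_x^\dagger$ and $O_x^T=O_x$.

Let $h^1_x,\dots,h^{2N}_x$ be the real and imaginary parts of the diagonal entries, multiplied by $10/\varepsilon$. Take $\Gamma$ as in Proposition 1 and multiply it by $\varepsilon/10$. Then $\|[\Gamma,h^i]\|\le1$ for all $i$, and $\Gamma_S\preceq0$ whenever every $h^i$ varies by at most 6 on $S$.

Fix $\lambda\ge2$. Let $f_i$ be the maximum of $\psi^T\Gamma\psi-\lambda H(p)$ over unit vectors on whose support each of $h^1,\dots,h^i$ varies by at most 6. Then $f_0\ge\lambda_{\max}(\Gamma)-\lambda m$ and $f_{2N}\le0$.

Take a maximizer for $f_{i-1}$. Put $h=h^i-\mathbb Eh^i$ and $\beta(t)=\Pr[|h_x|>t]$. Lemma 4(b) gives $\beta(1)\le\lambda^{-2}$.

For $1\le t<t'$, consider a smooth test that always accepts when $|h_x|\le t$ and always rejects when $|h_x|\ge t'$. By (5) and Lemma 4(a), it can be chosen with loss at most $C\sqrt{\beta(t)}/(t'-t)$.

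The test decreases the expected entropy by the mutual information between $x$ and its outcome. Each $x$ that is always rejected contributes $p_x\ln(1/\Pr[\mathrm{reject}])\ge p_x\ln\lambda$ to this information. By maximality,

$$\beta(t')\,\lambda\ln\lambda\le C\sqrt{\beta(t)}/(t'-t).$$

We solve this as in De Giorgi's iteration. Let $\sigma=\sup_{0<u\le1}u^2\beta(1+u)$. Taking $t=1+u/2$ and $t'=1+u$ gives $\sigma\le C\sqrt\sigma/(\lambda\ln\lambda)$. Hence $\sqrt{\beta(2)}\le C/(\lambda\ln\lambda)$.

The test with $(t,t')=(2,3)$ therefore loses at most $C/(\lambda\ln\lambda)$. With probability at least $3/4$ it accepts, and the resulting vector is admissible for $f_i$. So $f_{i-1}-f_i\le C/(\lambda\ln\lambda)$. Summing over $i$,

$$\lambda_{\max}(\Gamma)\le\lambda m+\frac{CN}{\lambda\ln\lambda}.$$

Choose $\lambda=\max\{2,\sqrt{(N/m)/\log(2N/m)}\}$ and undo the scaling. This proves the upper bound.

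For the lower bound we use the family of [AIK+04] and [Kot14, Appendix A]. There is an integer $1\le k\le(N+1)/2$ with $k=\Omega(m/\log(2N/m))$ and $\binom N{k-1}+\binom Nk\le M$. For strings $x$ of weight $k-1$ or $k$, let $O_x=\mathrm{diag}(e^{i\alpha x_j})$, where $|e^{i\alpha}-1|=\varepsilon$.

Let $\Gamma$ be the adjacency matrix of the hypercube on these strings. Then $\|\Gamma\|=\sqrt{k(N-k+1)}$. The edges in each direction form a matching, so $\|[\Gamma,O]\|\le\varepsilon$. For $\Gamma$ with zero diagonal, finding $x$ takes $\Omega(\|\Gamma\|/\|[\Gamma,O]\|)$ queries [Bel15]. ∎

## 5 Discussion and open questions

Theorem 2 leaves the ranges $\log M<\log^2N$ and $\log M>N/\mathrm{polylog}\,N$ unresolved. In the second range our recursion on the compressed matrices is no longer negligible. Is the lower bound of Appendix A tight at $M=2^N$?

The proof of Theorem 4 applies (4) to both a matrix and its transpose. For complex oracles this requires conjugate queries. Our lower bound holds with or without them, and we do not know whether the upper bound does.

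Finally, our algorithms come from semidefinite duality and are not time efficient. It would be useful to have explicit circuits with the same query complexity for structured families.

## A Unitary identification lower bound

The following theorem implies the lower bound in Theorem 2.

**Theorem 5.** *For large $N$, $\log^2N\le m\le N$ and $0<\varepsilon\le1/64$,*

$$Q(M,N,\varepsilon)=\Omega\left(\frac1\varepsilon\sqrt{\frac{Nm\log m}{\log(N(\log N)/m)}}\right).$$

The hard oracle is generated by a sum of $L$ random matrices whose ranks decrease geometrically. Informally, learning one summand requires $n$ copies of a vector in its range. This takes $\sqrt{Nn}$ queries, as in Aaronson's no-cloning bound [Aar09]. Each summand masks those of lower rank, so the $L$ costs add. We make this precise with an adversary matrix built from isotypic projectors, in the spirit of [AMRR11].

Let $c$ be a small constant and set

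$$n=\Big\lfloor\frac{cm}{\log m\,\log(N(\log N)/m)}\Big\rfloor,\qquad L=\Big\lfloor\frac{\log n}6\Big\rfloor,\qquad r_j=4^{L-j}\quad(1\le j\le L).$$

Then $L=\Theta(\log m)$, $N/n\ge\log N$ and $r_1\le n^{1/3}$. By choosing $c$ small, we can make $Ln\log(N/n)$ an arbitrarily small fraction of $m$. So it suffices to construct $2^{O(Ln\log(N/n))}$ oracles that require $\Omega(L\sqrt{Nn}/\varepsilon)$ queries.

Let $G$ be a real $N\times r_1$ matrix of independent standard Gaussians. Let $G_j$ consist of its first $r_j$ columns, and put $H_j=G_jG_j^T/N$ and $H=H_1$. *Block $j$* consists of columns $r_{j+1}+1,\dots,r_j$, where $r_{L+1}=0$. Thus $H_j$ depends only on blocks $j,\dots,L$, and $H-H_j$ only on the earlier blocks.

**One scale.** Hermite expansion identifies the square-integrable functions of a Gaussian $N\times r$ matrix with the Fock space $\mathcal F$ over $\mathbb C^N\otimes\mathbb C^r$. Multiplication by entry $(\alpha,k)$ becomes $a_{\alpha k}+a^*_{\alpha k}$. We use the following standard facts [GW09].

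- We have $\mathcal F=\bigoplus_\lambda\mathcal F_\lambda$, summed over partitions. Here $\mathcal F_\lambda\cong V^N_\lambda\otimes V^r_\lambda$ has degree $|\lambda|$, and $V^N_\lambda$ is the irreducible representation of $U(N)$ of type $\lambda$.
- The space $\mathcal F_\lambda$ contains nonzero $O(r)$-invariants only if every row of $\lambda$ is even.
- We have $V^N_\lambda\otimes\mathbb C^N=\bigoplus_iV^N_{\lambda+e_i}$. The sum of the $|\lambda|$ swaps with the new factor acts on the $i$th summand as $\lambda_i+1-i$.
- If $V^N_\lambda$ occurs in $V^N_\mu\otimes V^N_\nu$, then $\mu,\nu\subseteq\lambda$. Also $\dim V^N_\lambda\le\prod_i\binom{N+\lambda_i-1}{\lambda_i}$.

Let $h(u)=\max\{0,\min\{1,2-2u\}\}$ and define

$$\Phi(\lambda)=\sum_i\big(\sqrt{\lambda_i+r_1}-\sqrt{r_1}\big),\qquad\varphi(\lambda)=h\Big(\frac{|\lambda|}n\Big)\,h\Big(\frac{\Phi(\lambda)}{L\sqrt n}\Big).$$

Let $\mathcal Y$ be the set of partitions with $|\lambda|\le n+2$ and $\Phi(\lambda)\le L\sqrt n+1$. It is closed under removing boxes.

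On functions of $G_j$, let $\gamma_j$ act as $\varphi(\lambda)$ on the $O(r_j)$-invariant part of $\mathcal F_\lambda$, and as zero on the complement of the invariants. Let $\pi_j$ project onto the invariant parts with $\lambda\in\mathcal Y$ and $|\lambda|\ge n/2-2$. Extend both operators by the identity on the earlier blocks.

**Lemma 6.** *We can write $[\gamma_j,H]=\pi_jX_j\pi_j+Y_j$ with $\|X_j\|\le C/\sqrt{Nn}$ and $\|Y_j\|\le C/(L\sqrt{Nn})$. Moreover $\|\pi_j\pi_k\|\le C2^{-|j-k|}$.*

*Proof.* We have $[\gamma_j,H]=[\gamma_j,H_j]$. Multiplication by $H_j$ commutes with $O(r_j)$, so we may restrict to the invariants.

Split $H_j=H^++H^0+(H^+)^*$ according to the change in degree. The entries of $H^0$ are combinations of generators of $U(N)$ and constants, so they commute with $\gamma_j$. Also $H^+=\mathbf c'\mathbf c/N$, where

$$\mathbf c=\sum_{\alpha,k}a^*_{\alpha k}\otimes|k\rangle\langle\alpha|,\qquad\mathbf c'=\sum_{\alpha,k}a^*_{\alpha k}\otimes|\alpha\rangle\langle k|.$$

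In degree $d$, the operator $\mathbf c'^*\mathbf c'$ is $N$ plus a sum of $d$ swaps, so its norm is at most $N+d$. Similarly $\mathbf c^*\mathbf c$ is $r_j$ plus a sum of $d$ swaps. It therefore equals $r_j+\lambda_i+1-i$ on the part of $\mathcal F_\lambda\otimes\mathbb C^N$ of type $\lambda+e_i$.

The map $\mathbf c$ is $U(N)$-equivariant, so it sends this part into $\mathcal F_{\lambda+e_i}\otimes\mathbb C^{r_j}$. Then $\mathbf c'$ adds one more box. For an invariant input the result is invariant and has even rows, so its type is $\lambda+2e_i$. Consequently $[\gamma_j,H^+]=H^+\delta$, where $\delta$ acts on this part as $\varphi(\lambda+2e_i)-\varphi(\lambda)$.

Split $\delta=\delta_1+\delta_2$ by changing one factor of $\varphi$ at a time. Both terms vanish unless $\lambda+2e_i\in\mathcal Y$. The term $\delta_1$ also vanishes unless $|\lambda|\ge n/2-2$, and

$$|\delta_1|\le\frac4n,\qquad|\delta_2|\le\frac2{L\sqrt n\sqrt{\lambda_i+r_1}}.$$

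Taking $X_j=H^+\delta_1-(H^+\delta_1)^*$ and $Y_j=H^+\delta_2-(H^+\delta_2)^*$ gives the first claim.

For the second, let $k>j$, and let $f$ be a unit function of $G_j$ in the range of $\pi_j$. It is invariant under permutations of the $r_j$ columns. So its expected degree in the first $r_k$ columns is at most $(n+2)4^{j-k}$. The range of $\pi_k$ has degree at least $n/2-2$ in those columns. Markov's inequality gives $\|\pi_kf\|^2\le C4^{j-k}$. ∎

**Passing to a finite family.** Let $\mathcal P_j$ be the space of real polynomials in block $j$ that lie in $\bigoplus_{\lambda\in\mathcal Y}\mathcal F_\lambda$. We claim that

$$\log\dim\mathcal P_j=O(n\log(N/n)).$$

There are $2^{O(n)}$ partitions in $\mathcal Y$, and $\log\dim\mathcal F_\lambda\le2\sum_i\lambda_i\log(2eN/\lambda_i)$. This proves the claim when $n\le\sqrt N$.

Otherwise put $n'=n/(L\log N)^2$, which is at least $r_1$. Rows longer than $n'$ contribute $O(n\log(N/n))$ to the sum, since $N/n\ge\log N$. Any other row contributes at least $\lambda_i/(3\sqrt{n'})$ to $\Phi$. These rows therefore hold $O(n/\log N)$ boxes in total and contribute $O(n)$. This proves the claim.

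Tchakaloff's theorem [BT06] says that the expectations of $k$ integrable real functions can be matched by a probability measure on at most $k+1$ points. Apply it to each block, matching all products of two elements of $\mathcal P_j$. Give $G$ the product of these finite distributions. Its support has size $2^{O(Ln\log(N/n))}$, as required.

The space $\mathcal K_j=\bigotimes_{k\ge j}\mathcal P_k$ has the same inner product under both distributions. Since $\mathcal Y$ is closed under removing boxes, $\mathcal K_j$ contains every function of $G_j$ whose type lies in $\mathcal Y$. Transfer $\gamma_j$, $\pi_j$, $X_j$ and $Y_j$ to the finite space by keeping their action on $\mathcal K_j$ and setting them to zero on its complement. As before, extend them by the identity on earlier blocks.

Lemma 6 remains true. Indeed, the entries of $H_j$ map the range of $\gamma_j$ into $\mathcal K_j$, so $H_j\gamma_j$ and its adjoint are unchanged. For $k>j$, the norm $\|\pi_k\pi_j\|$ is also computed within $\mathcal K_j$.

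Let $\Gamma=\sum_j\gamma_j$, written in the orthonormal basis of point masses. By almost orthogonality,

$$\Big\|\sum_j\pi_j\Big\|\le\max_j\sum_k\|\pi_j\pi_k\|\le C.$$

Therefore

$$\|[\Gamma,H]\|\le\Big\|\sum_j\pi_j\Big\|\max_j\|X_j\|+\sum_j\|Y_j\|\le\frac C{\sqrt{Nn}}.\tag{12}$$

Also $0\preceq\Gamma\preceq L$, and the constant function has eigenvalue $L$.

**The oracles.** The entries of $G^TG$ lie in $\mathcal K_1$, so $\mathbb E\|G^TG/N-\mathbf 1\|_F^2=(r_1^2+r_1)/N$ under the finite distribution too. Keep only the points with $\|G^TG/N-\mathbf 1\|\le1/2$, and restrict $\Gamma$ to them. They have probability at least $0.9$, so $\lambda_{\max}(\Gamma)\ge0.9L$. At each of them, $1/2\le\|H_j\|\le3/2$ for all $j$.

Assign to each point the oracle $O=e^{16i\varepsilon H}$. It is symmetric, so every query is to $O$ or $O^\dagger$. By (12), $\|[\Gamma,O]\|\le C\varepsilon/\sqrt{Nn}$. Since $16\varepsilon\le1/4$, the power series gives

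$$\|O-O'\|\ge16\varepsilon(2-e^{3/8})\|H-H'\|\ge8\varepsilon\|H-H'\|.$$

Let $S$ be the set of points for which a given output is correct. Then $\|H-H'\|\le1/4$ on $S$. Fix $j$ and the blocks before $j$, and let $S'$ be the corresponding section of $S$.

If $S'$ is nonempty, take a top unit eigenvector $v$ of $H_j$ at one of its points. Then $v^TH_jv\ge1/4$ throughout $S'$. A unit function $f$ in the range of $\gamma_j$ has degree at most $n$, so

$$\|1_{S'}f\|^2\le4\langle f,(v^TH_jv)f\rangle\le\frac{4(4n+2r_j)}N\le\frac1{100}.$$

Here we used $(a+a^*)^2\preceq4a^*a+2$ in each column. Summing over $j$ gives $\Gamma_S\preceq L/100$.

Run any algorithm on all these oracles, and weight its states by a top eigenvector of $\Gamma$. The value starts at $0.9L$ or more, and each query changes it by at most $\|[\Gamma,O]\|$.

Split the final state into its correct and incorrect parts. The first has value at most $L/100$, and the second at most $L/3$. Since $\Gamma\succeq0$, the final value is at most $(1/10+1/\sqrt3)^2L<L/2$. So the algorithm makes $\Omega(L\sqrt{Nn}/\varepsilon)$ queries. This proves Theorem 5. ∎

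## B Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Let $D$ be the dimension. Write $Y=S_xg$, where $S_x=(\mathbf 1+\Sigma_x)^{1/2}$ and $g$ is a standard Gaussian independent of $x$. Let $f$ and $\gamma$ be the densities of $Y$ and $g$.

By the theorems of Brenier and McCann [Bre91, McC97], there is a convex function $U$ such that $Z=\nabla U(Y)$ is standard Gaussian. Moreover $f(Y)=\gamma(Z)\det J$ almost surely, where $J$ is the Alexandrov Hessian of $U$ at $Y$. Taking expectations of logarithms, with $h$ denoting differential entropy,

$$w_0:=-\mathbb E\ln\det J=h(Y)-h(g)=I(x;Y)+\mathbb E\ln\det S_x\le w.$$

Gaussians maximize entropy for a given covariance, so also $w_0\le n/2$.

The Alexandrov Hessian is bounded above by the distributional Hessian. Gaussian integration by parts, for each fixed $x$, therefore gives

$$\mathbb E\,\mathrm{tr}(JS_x)\le\mathbb E\langle Z,g\rangle,\qquad\mathbb E\,\mathrm{tr}(JS_x^2)\le\mathbb E\langle Z,S_xg\rangle.$$

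To justify this, insert a smooth cutoff and remove it using $\mathbb E|Z|^2<\infty$.

For positive definite $A$ and $B$ we have $\ln\det(AB)\le\mathrm{tr}(AB)-D$. So the first inequality gives $\mathbb E\langle Z,g\rangle\ge D-w_0$, that is, $\mathbb E|Z-g|^2\le2w_0$. Since $(S_x-\mathbf 1)^2\preceq\Sigma_x$, the second gives

$$\begin{aligned}\mathbb E\,\mathrm{tr}(JS_x^2)&\le\mathbb E\langle Z,g\rangle+\mathbb E\langle g,(S_x-\mathbf 1)g\rangle+\mathbb E\langle Z-g,(S_x-\mathbf 1)g\rangle\\&\le D+\mathbb E\,\mathrm{tr}(S_x-\mathbf 1)+\sqrt{2w_0n}.\end{aligned}$$

For $\sigma\ge1$ we have $(\sigma-1)^2\le(\sigma^2-1)\ln\sigma$. By Cauchy–Schwarz, $\mathbb E\,\mathrm{tr}(S_x-\mathbf 1)\le\sqrt{nw_0}$.

Put $\bar\Sigma=\mathbb E[\Sigma_x\mid Y]$. Since $J$ depends only on $Y$,

$$\mathbb E\ln\det(\mathbf 1+\bar\Sigma)\le\mathbb E\,\mathrm{tr}(JS_x^2)-D+w_0\le4\sqrt{nw}.$$

The left side of the lemma equals $\mathbb E\,\mathrm{tr}\min\{\bar\Sigma,1\}$. The result follows from $\min\{u,1\}\le\ln(1+u)/\ln2$. ∎

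*Proof of Proposition 1.* Put $U_x=O_x\oplus O_x^T$, and call a set *small* if its diameter is less than $\varepsilon$. We first find vectors $v_x$ in the query space tensored with a workspace, and vectors $\tau_x=\bigoplus_S\tau_{x,S}$, such that

$$1=\langle\tau_x,\tau_y\rangle+\langle v_x,v_y\rangle-\langle U_xv_x,U_yv_y\rangle,\qquad\|v_x\|^2\le b.\tag{13}$$

Here $S$ ranges over the small sets, and $\tau_{x,S}=0$ unless $x\in S$.

The possible right sides of the equation form the sum of a closed convex cone and a compact convex set. If this sum misses the all-ones matrix, a symmetric matrix $Z$ separates them strictly. The cone forces $Z_S\preceq0$ for every small $S$.

Apply semidefinite duality to the maximization over the $v_x$. It gives weights $p_x>0$ with

$$Z\otimes\mathbf 1-U^T(Z\otimes\mathbf 1)U\preceq\mathrm{diag}(p)\otimes\mathbf 1,\qquad\sum_{x,y}Z_{xy}>b\sum_xp_x,$$

where $U=\bigoplus_xU_x$. Put $\Gamma_{xy}=Z_{xy}/\sqrt{p_xp_y}$. The two summands of $U_x$ together give $\|[\Gamma,O]\|\le1$, while $\lambda_{\max}(\Gamma)>b$. This contradicts the hypothesis, so (13) has a solution.

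The algorithm is that of Belovs and Yolcu [BY23]. Fix a unit vector $e$. By (13), each $\tau_x$ is a unit vector, and a single unitary $W$ maps $e\oplus U_xv_x$ to $\tau_x\oplus v_x$ for all $x$.

Start from $k^{-1/2}(e\oplus\dots\oplus e\oplus v_x)$, with $k$ copies of $e$. For $i=1,\dots,k$, apply $U_x$ to the last summand, and then apply $W$ to the $i$th and last summands. The result is $k^{-1/2}(\tau_x\oplus\dots\oplus\tau_x\oplus v_x)$.

Omitting $v_x$ from the initial and final vectors causes an error of at most $2\sqrt{b/k}$. So for $k=O(b)$, measuring $S$ gives a small set containing $x$ with probability at least $2/3$. We output any element of that set. ∎
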